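# When does a random contingency table with Gaussian weights condense?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-negative integer matrices with prescribed row and column sums, whose rows and columns are indexed by the $n$ points of the cube $\{1,\dots,L\}^k$, $k\ge2$. A matrix $D$ is chosen with probability proportional to $\exp\{-\sum|i-j|^2d_{ij}/2\tau^2\}$. Let $\rho=\zeta(k/2)(2\pi\tau^2)^{k/2}$ for $k\ge3$ and $\rho=4\pi\tau^2\ln\tau$ for $k=2$. We prove that as $\tau\to\infty$, uniformly in $L$ and in the margins, $D$ is with high probability the sum of an exactly optimal transport plan and a non-negative matrix of total at most $(1+o(1))\rho n$. Suppose also that $L/\tau\to\infty$ and that the margins, divided by $\rho$, converge in $L^1$ to functions $p$ and $q$. Then the largest optimal plan contained in $D$ follows the Brenier map $T$ from $p$ to $q$ and carries the fraction $\bigl(1-1/\sqrt{p(x)q(T(x))}\bigr)_+$ of the mass leaving $x$. This is a Bose–Einstein condensation with an explicit threshold.

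## 1. Introduction and the main results

**(1.1) Contingency tables with Gaussian weights.** Fix an integer $k\ge2$. Let $Q=\{1,\dots,L\}^k$ and $n=L^k$. We work with $n\times n$ matrices whose rows $i$ and columns $j$ are points of $Q$. Let $R=(r_i)$ and $C=(c_j)$ be non-negative integer vectors with the same sum $N>0$. We write $\Sigma(R,C)$ for the set of *contingency tables* with these margins, that is, non-negative integer matrices with row sums $R$ and column sums $C$.

For a non-negative matrix $F=(f_{ij})$ and a set $S$ of cells, put
$$\operatorname{cost}F=\frac12\sum_{i,j}|i-j|^2f_{ij},\qquad \sigma_S(F)=\sum_{(i,j)\in S}f_{ij},\qquad |F|=\sum_{i,j}f_{ij}.$$
Given $\tau\ge2$, we choose $D\in\Sigma(R,C)$ with probability proportional to
$$\exp\{-\operatorname{cost}D/\tau^2\}.$$
This is the weighted model of [Ba08], [Ba09] with Gaussian weights. One can think of $d_{ij}$ as the number of indistinguishable units moved from $i$ to $j$.

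For fixed margins, the distribution becomes uniform as $\tau\to\infty$ and concentrates on the cheapest tables as $\tau\to0$. We are interested in large $\tau$, when exchanging the destinations of two units with nearby origins and nearby destinations hardly changes the probability. It turns out that a positive fraction of the table may nevertheless be arranged in an exactly optimal way.

**(1.2) The condensate.** A non-negative matrix is an *optimal plan* if no non-negative matrix with the same margins has smaller cost. Equivalently, its support $S$ is *cyclically monotone*:
$$\sum_{s=1}^t\langle i_s,j_s\rangle\ \ge\ \sum_{s=1}^t\langle i_s,j_{s+1}\rangle\qquad\text{for all }(i_1,j_1),\dots,(i_t,j_t)\in S,\quad j_{t+1}=j_1.$$
The map $(i,j)\mapsto i+j$ is injective on such a set, so
$$|S|\le2^kn.\tag{1.2.1}$$
The *condensate* $D^*$ of a table $D$ is an optimal plan $D^*\le D$ with the largest total, ties being broken arbitrarily. It is the restriction of $D$ to a cyclically monotone set. We stress that $D^*$ is optimal for its own margins.

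**(1.3) The critical line sum.** Let $\zeta$ be the Riemann zeta function and put
$$M=(2\pi\tau^2)^{k/2},\qquad \rho=\begin{cases}\zeta(k/2)\,M&\text{if }k\ge3,\\ 2M\ln\tau&\text{if }k=2.\end{cases}$$
Our first result holds for all margins, however large or irregular.

**(1.4) Theorem.** *For any $k\ge2$ and $\epsilon>0$ there is $\tau_0=\tau_0(k,\epsilon)$ such that the following holds for all $\tau\ge\tau_0$, all $L$ and all margins $(R,C)$. With probability at least $1-\epsilon$ there is a cyclically monotone set $S$ such that*
$$\sigma_{(I\times I')\setminus S}(D)\ \le\ \rho\left(\sqrt{|I|\,|I'|}+\epsilon n\right)\qquad\text{for all }I,I'\subset Q.$$
*In particular, $|D^*|\ge N-(1+\epsilon)\rho n$ with probability at least $1-\epsilon$.*

For example, let $k\ge3$ and $\tau=L$. All cell weights then lie between $e^{-k/2}$ and $1$, and $\rho$ is a constant multiple of $n$. If every row and column sum is $\lceil100\rho\rceil$ and $L$ is large, then with high probability more than 98 percent of the total sits in at most $2^kn$ of the $n^2$ cells.

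**(1.5) Convergent margins.** Consider a sequence of models in which
$$\tau\to\infty\quad\text{and}\quad L/\tau\to\infty,$$
at arbitrary rates. We say that the margins *converge to $(p,q)$* if the step functions $x\mapsto r_{\lceil Lx\rceil}/\rho$ and $y\mapsto c_{\lceil Ly\rceil}/\rho$ converge in $L^1([0,1]^k)$ to $p$ and $q$, and $\int p>0$.

By Brenier's theorem [Br91], exactly one measure with marginals $p$ and $q$ minimizes the integral of $|x-y|^2$. It is the image of $p(x)\,dx$ under $x\mapsto(x,T(x))$, where $T$ is the gradient of a convex function on $\mathbb R^k$. Almost everywhere on $\{p>0\}$ we define
$$\theta(x)=\sqrt{p(x)\,q(T(x))}>0.$$
We say that matrices $F$ *converge to a function* $\varphi$ if
$$\frac1{\rho n}\sum_{i,j}\chi\Bigl(\frac iL,\frac jL\Bigr)f_{ij}\ \longrightarrow\ \int_{p>0}\chi(x,T(x))\,\varphi(x)\,dx$$
for every continuous $\chi$. For random matrices, convergence is in probability.

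Our main result identifies the condensate.

**(1.6) Theorem.** *Let $k\ge2$, let $\tau\to\infty$ and $L/\tau\to\infty$, and suppose that the margins converge to $(p,q)$. Then:*

1. *The table $D$ converges to $p$.*
2. *The condensate $D^*$ converges to $p\,(1-1/\theta)_+$.*
3. *Let $D^{>}$ be obtained from $D$ by replacing every entry not exceeding $\tau^2$ with $0$. Then $\sum_{i,j}|d^*_{ij}-d^{>}_{ij}|=o(N)$ in probability.*
4. *Let $k\ge3$ and define $0<\xi(x)\le1$ by*
$$\sum_{s\ge1}\frac{\xi^s}{s^{k/2}}=\zeta(k/2)\min\{\theta,1\}.\tag{1.6.1}$$
*For each fixed $s\ge1$, the indicator matrix of the cells with $d_{ij}\ge s$ converges to*
$$\frac p\theta\cdot\frac{\xi^s}{\zeta(k/2)\,s^{k/2}}.$$

Thus condensation occurs exactly where the geometric mean of a row sum and the column sum matched to it by $T$ exceeds $\rho$. No regularity of $p$, $q$ or $T$ is needed. By (1.2.1), the condensate is carried by entries of order $\rho$. The case $p=q=2$ shows that $\rho$ cannot be lowered by a constant factor in Theorem 1.4.

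**(1.7) The typical table and earlier work.** Let $g(x)=(x+1)\ln(x+1)-x\ln x$. Following Barvinok [Ba09], [Ba10], we call the maximizer $Z$ of
$$\sum_{i,j}g(f_{ij})-\operatorname{cost}F/\tau^2$$
over non-negative real matrices $F$ with margins $(R,C)$ the *typical table*.

For the uniform distribution and smooth margins, Barvinok [Ba10] proved that $\sigma_S(D)$ is close to $\sigma_S(Z)$ for large sets $S$. He also found margins for which one entry of $Z$ grows linearly with the size of the table. That example is our starting point. In the setting of [Ba10], very large entries carry a vanishing fraction of the total, and the proof discards them. Section 1.8 of that paper names such entries as an obstacle when some cells have weight zero.

Dittmer, Lyu and Pak [D+20] proved a phase transition for uniform tables with a few large rows and columns. There too the large entries carry a vanishing fraction of the total. The limit theory of Lyu and Mukherjee [LM24] concerns margins whose typical tables are bounded. Zhang and Garlaschelli [ZG20] discuss Bose–Einstein condensation in ensembles of weighted networks.

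If the units are distinguishable, the probability acquires the factor $\prod1/d_{ij}!$. This gives Wilson's model [Wi67], whose relation to entropic optimal transport is developed by Duan, Lyu and Powell [D+26].

The number $\rho$ comes from Einstein's computation for the ideal Bose gas; see [Z+77]. For constant margins, and ignoring the boundary, symmetry gives
$$z_{ij}=\sum_{s\ge1}\xi^se^{-s|i-j|^2/2\tau^2}\qquad\text{with }\xi<1.$$
The off-diagonal entries of a row then add up to at most $(1+o(1))\rho$.

For general margins there is no formula for $Z$. We replace it by a sharp upper bound (Proposition 3.2) and a matching lower bound (Lemma 4.2). The continuous form of the upper bound, Lemma 3.1, is dual to a known lower bound on the entropic transport cost, which follows from the dynamic formula in [G+17]; see also [E+15]. We give a direct proof by complex interpolation. The passage to the lattice uses Minty's coordinate $x+y$ [Mi62], which was applied to entropic transport in [C+23].

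**(1.8) Open questions.** Our proofs use the quadratic cost, and the exact optimality of $D^*$ uses the lattice. We expect similar thresholds for other smooth costs and for random sites.

Does a uniformly random table supported on the cells with $|i-j|\le\tau$ condense near the boundary of that set when the margins force a large enough drift? Is $D^*$ close, cell by cell, to a part of an optimal plan for the original margins $(R,C)$? What are the fluctuations of $|D^*|$?

The paper is organized as follows. In Section 2, we compare $D$ with matrices of independent geometric variables. In Section 3, we prove Theorem 1.4. In Section 4, we analyze the typical table when the margins are nearly constant. In Section 5, we reduce Theorem 1.6 to that case.

Below, $\gamma$ denotes positive constants, which may change from line to line. In Section 3 they depend only on $k$.

## 2. Preliminaries: comparison with geometric variables

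**(2.1) Reduced costs.** A *reduced cost* is a non-negative matrix of the form
$$h_{ij}=u_i+v_j-\langle i,j\rangle.$$
We allow $u_i$ and $v_j$ to equal $+\infty$, and write $\langle h,F\rangle=\sum h_{ij}f_{ij}$ with $\infty\cdot0=0$. If $F,F'\ge0$ have the same margins and $\langle h,F\rangle<\infty$, then
$$\langle h,F\rangle-\langle h,F'\rangle=\operatorname{cost}F-\operatorname{cost}F'.\tag{2.1.1}$$
Let $\operatorname{gap}F$ be the difference between the cost of $F$ and the cost of an optimal plan with the same margins. By linear programming duality,
$$\operatorname{gap}F=\min_h\,\langle h,F\rangle.\tag{2.1.2}$$
By total unimodularity, the minimum is attained at an integer $h$, and integer margins admit an integer optimal plan. The zero set of a reduced cost is cyclically monotone.

Log-concave sequences are understood to be non-negative and to have no internal zeros. We use the following consequence of the theory of Lorentzian polynomials.

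**(2.2) Theorem** ([BH20], [B+23]). *Let each arc $a$ of a finite loopless directed graph carry a finitely supported log-concave sequence $w_a$ on $\mathbb Z$. Let $W(b)$ be the sum of $\prod_aw_a(f_a)$ over the integer flows $f$ with vector of net outflows $b$. Then $t\mapsto W(b+te_u-te_v)$ is log-concave for any integer vector $b$ and any two distinct vertices $u,v$.*

Indeed, the generating function of $W$ is a Laurent monomial times a product of homogeneous bivariate polynomials with log-concave coefficients. These are exactly the bivariate denormalized Lorentzian polynomials. The class of denormalized Lorentzian polynomials is closed under products and under taking the coefficient of a power of one variable. See Propositions 4.2 and 4.6 and Lemma 4.7 in the arXiv version of [B+23].

Let $\partial F\in\mathbb Z^{2n}$ be the vector of margins of a table $F$, and let $b=(R,C)$. For $b'\in\mathbb Z^{2n}$, put
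$$\mathcal N(b')=\sum_{F:\ \partial F=b'}e^{-\operatorname{cost}F/\tau^2}.$$
The induction in the next lemma follows [Gu08] and [B+23]. The damping factor makes the bound independent of $N$.

**(2.3) Lemma.** *For any $0<\epsilon\le1$ and any positive integer $K$ there is $\lambda\in\mathbb R^{2n}$ such that*
$$\sum_{\|\delta\|_\infty\le K}\mathcal N(b+\delta)\,e^{-\langle\lambda,\delta\rangle-\epsilon\|\delta\|_1}\ \le\ (3/\epsilon)^{2n}\,\mathcal N(b).$$

*Proof.* Number the rows and columns from $1$ to $2n$. Suppose that $\lambda_1,\dots,\lambda_{v-1}$ have been chosen. For $|t|\le K$, let
$$W_v(t)=\sum_{|\delta_1|,\dots,|\delta_{v-1}|\le K}\mathcal N\bigl(b+(\delta_1,\dots,\delta_{v-1},t,0,\dots,0)\bigr)\prod_{u<v}e^{-\lambda_u\delta_u-\epsilon|\delta_u|}.$$
This is a weighted count of flows. The graph has an arc from each row to each column, carrying between $0$ and $N+K$ units. It also has a root, joined to each $u<v$ by an arc carrying $\delta_u$. Changing $t$ moves net outflow between $v$ and the root. By Theorem 2.2, $W_v$ is log-concave.

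Since $W_v(0)\ge\mathcal N(b)>0$, there is a real $\lambda_v$ with $W_v(t)\le W_v(0)e^{\lambda_vt}$ for all $t$. Hence
$$\sum_{|t|\le K}W_v(t)e^{-\lambda_vt-\epsilon|t|}\le\frac3\epsilon\,W_v(0).$$
The left side is $W_{v+1}(0)$ for $v<2n$, and is the required sum for $v=2n$. Finally, $W_1(0)=\mathcal N(b)$. ∎

**(2.4) Corollary.** *For any margins there is a finite reduced cost $h$ such that, for every non-negative integer matrix $F$,*
$$\Pr\{D\ge F\}\ \le\ (3\tau^2)^{2n}\exp\Bigl\{-\sum_{i,j}(h_{ij}-5)f_{ij}/\tau^2\Bigr\}.$$

*Proof.* Apply Lemma 2.3 with $\epsilon=\tau^{-2}$ and $K\ge N+2n\tau^2\ln(3\tau^2)$. Write $\lambda_i$ and $\lambda_j'$ for the row and column coordinates of $\lambda$, and put
$$h_{ij}=\tfrac12|i-j|^2+\tau^2(\lambda_i+\lambda'_j)+3.$$
Adding $K$ to the cell $(i,j)$ of every table in $\Sigma(R,C)$ shows that $e^{-K(h_{ij}-1)/\tau^2}\le(3\tau^2)^{2n}$. Thus $h_{ij}\ge0$.

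We may assume that $\partial F\le b$. Then
$$\Pr\{D\ge F\}=e^{-\operatorname{cost}F/\tau^2}\,\mathcal N(b-\partial F)/\mathcal N(b),\tag{2.4.1}$$
and the term $\delta=-\partial F$ of Lemma 2.3 gives the bound. ∎

The typical table is positive in every cell with $r_ic_j>0$, because $g'(0)=+\infty$. Its Lagrange conditions read
$$z_{ij}=\frac1{e^{h_{ij}/\tau^2}-1}\tag{2.4.2}$$
for a positive reduced cost $h$, which is infinite on the rows and columns with zero sum. Let $X$ be the matrix of independent geometric variables with $\Pr\{X_{ij}\ge s\}=e^{-sh_{ij}/\tau^2}$, so that $\mathbf EX=Z$. The next statement is a weighted form of Theorem 1.7 of [Ba10] combined with the bound of [B+23].

**(2.5) Corollary.** *For every set $\mathcal A$ of matrices,*
$$\Pr\{D\in\mathcal A\}\le\bigl(25(1+N/n)\bigr)^{2n}\Pr\{X\in\mathcal A\}.$$

*Proof.* Let $G=\sum g(z_{ij})-\operatorname{cost}Z/\tau^2$. By (2.1.1),
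$$\Pr\{X=F\}=e^{-G-\operatorname{cost}F/\tau^2}\qquad\text{for }F\in\Sigma(R,C).$$
So $D$ is distributed as $X$ conditioned on an event of probability $e^{-G}\mathcal N(b)$.

Let $Y$ be a bounded random non-negative integer matrix with $\mathbf EY=Z$ and entropy $H(Y)$. We have $\mathbf E\,\partial Y=b$ and $\mathbf E\|\partial Y-b\|_1\le4N$. For large $K$, Lemma 2.3 and Jensen's inequality give
$$\ln\mathcal N(b)+2n\ln(3/\epsilon)\ \ge\ H(Y)-\operatorname{cost}Z/\tau^2-4\epsilon N.$$
Independent truncated geometric entries with means $z_{ij}$ make $H(Y)$ arbitrarily close to $\sum g(z_{ij})$. It remains to take $\epsilon=n/(n+N)$ and note that $3e^2<25$. ∎

## 3. Proof of Theorem 1.4

We first show that a reduced cost cannot have too many small entries.

**(3.1) Lemma.** *Let $U\subset\mathbb R^k$ be a cube and let $u,v,\alpha,\beta$ be bounded measurable real functions on $U$. Suppose that $h(x,y)=u(x)+v(y)-\langle x,y\rangle\ge0$ on $U\times U$. Then for all $t>0$,*
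$$\iint_{U\times U}e^{-h(x,y)/t^2}\alpha(x)\beta(y)\,dx\,dy\ \le\ (2\pi t^2)^{k/2}\|\alpha\|_2\|\beta\|_2.$$

*Proof.* The function
$$\Psi(z)=z^{k/2}\iint e^{z\langle x,y\rangle}\,\bigl(\alpha(x)e^{-zu(x)}\bigr)\bigl(\beta(y)e^{-zv(y)}\bigr)\,dx\,dy$$
is holomorphic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\ge0$. Since $h\ge0$, it is $O(|z|^{k/2})$ there. For purely imaginary $z$, Plancherel's theorem gives $|\Psi(z)|\le(2\pi)^{k/2}\|\alpha\|_2\|\beta\|_2$. By the Phragmén–Lindelöf principle, the same bound holds at $z=t^{-2}$. ∎

**(3.2) Proposition.** *Let $h$ be a reduced cost on $Q\times Q$, let $0\le\alpha_i,\beta_j\le1$, and let $t>0$. Then*
$$\sum_{i,j}\alpha_i\beta_je^{-h_{ij}/t^2}\ \le\ (2\pi t^2)^{k/2}\|\alpha\|_2\|\beta\|_2+\gamma n(1+t)^{k-1}.$$
*In particular,*
$$\sum_{i,j}e^{-h_{ij}/t^2}\le\gamma nt^k\qquad\text{for }t\ge1.\tag{3.2.1}$$

*Proof.* We may assume that $h$ has a finite entry. On $U=[\frac12,L+\frac12]^k$ define convex functions
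$$v(y)=\max_{i\in Q}\bigl(\langle i,y\rangle-u_i\bigr),\qquad u(x)=\max_{y\in U}\bigl(\langle x,y\rangle-v(y)\bigr).$$
Then $h(x,y)=u(x)+v(y)-\langle x,y\rangle$ is non-negative on $U\times U$, and $h(i,j)\le h_{ij}$.

Let $\Omega_a=\{(x,y)\in U\times U: h(x,y)\le a^2\}$. For two points $(x,y)$ and $(x',y')$ of $\Omega_a$,
$$\langle x-x',y-y'\rangle=h(x,y')+h(x',y)-h(x,y)-h(x',y')\ge-2a^2.$$
Therefore
$$|x-x'|^2+|y-y'|^2\le|(x+y)-(x'+y')|^2+4a^2.$$
For $1\le a\le L$, cut the range of $x+y$ into cubes of side $a$. This covers $\Omega_a$ by $O(n/a^k)$ sets of diameter $O(a)$. Hence, for any translate of $\mathbb Z^{2k}$, at most $\gamma n(1+a)^{k-1}$ of its lines parallel to a coordinate axis meet $\Omega_a$. The same bound holds for $a<1$ by monotonicity, and for $a>L$ trivially.

Each such line meets $\Omega_a$ in an interval, since $h$ is convex in $x$ and in $y$ separately. Let $w\in[-\frac12,\frac12]^{2k}$, and move all points of $Q\times Q$ by $w$, one coordinate at a time. At each step, at most one point on each line leaves $\Omega_a$. So at most $\gamma n(1+a)^{k-1}$ points $P\in Q\times Q$ satisfy $P\in\Omega_a$ and $P+w\notin\Omega_a$.

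Extend $\alpha$ and $\beta$ to step functions on $U$ and average over $w$. We obtain
$$\sum_{(i,j)\in\Omega_a}\alpha_i\beta_j\le\iint_{\Omega_a}\alpha(x)\beta(y)\,dx\,dy+\gamma n(1+a)^{k-1}.$$
Put $a=t\sqrt s$, integrate against $e^{-s}ds$ over $s>0$, and apply Lemma 3.1. ∎

Next we show that on a small set of cells the table is nearly optimal, however large its entries are.

**(3.3) Lemma.** *For every fixed set $P$ of cells there is a cyclically monotone set $S$, depending on $D$, such that*
$$\mathbf E\,\sigma_{P\setminus S}(D)\le\gamma\tau^2|P|.$$

*Proof.* Let $F$ be the random matrix that vanishes outside $P$ and, on $P$, is obtained by rounding each positive entry of $D$ down to a power of $2$.

Consider an entry $d$ of $D$ with mean $\mu>0$. By (2.4.1) and Theorem 2.2, the sequence $\Pr\{d\ge t\}$, $t\ge0$, is log-concave. Hence $\Pr\{d\ge st\}\le\Pr\{d\ge t\}^s$ for positive integers $s,t$. Summing over $s$ gives $\Pr\{d<t\}\le t/\mu$. Together with Markov's inequality, this yields
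$$\Pr\{2^s\le d<2^{s+1}\}\le\min\{\mu2^{-s},\,2^{s+1}/\mu\}.$$
So each entry of $F$ has entropy at most an absolute constant, and $H(F)\le\gamma|P|$.

Let $F_0$ be a possible value of $F$, and let $F_1$ be an integer optimal plan with the margins of $F_0$. The map $D\mapsto D-F_0+F_1$ is injective on $\{D\ge F_0\}$ and multiplies probabilities by $e^{\operatorname{gap}F_0/\tau^2}$. Therefore
$$\Pr\{F=F_0\}\le\Pr\{D\ge F_0\}\le e^{-\operatorname{gap}F_0/\tau^2},$$
and so $\mathbf E\operatorname{gap}F\le\tau^2H(F)$.

Choose an integer reduced cost $h$ with $\langle h,F\rangle=\operatorname{gap}F$, and let $S$ be its zero set. Since $h\ge1$ outside $S$ and $D\le2F$ on $P$, we have $\sigma_{P\setminus S}(D)\le2\operatorname{gap}F$. ∎

**(3.4) Proof of Theorem 1.4.** Fix $0<\eta<1/4$, and let $h$ be given by Corollary 2.4. Put
$$P=\{(i,j):h_{ij}\le10/\eta^2\},\qquad \vartheta=\frac{10}{\eta\tau^2},\qquad t^2=\frac{\tau^2}{1-2\eta}.$$
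By (3.2.1), $|P|\le\gamma\eta^{-k}n$. Since $\rho/\tau^2\to\infty$, Lemma 3.3 and Markov's inequality show that, with probability tending to $1$, there is a cyclically monotone $S$ with
$$\sigma_{P\setminus S}(D)\le\eta\rho n.\tag{3.4.1}$$

Let $I,I'\subset Q$ and $V=(I\times I')\setminus P$. The function $e^{\vartheta\sigma_V(D)}$ is a non-negative combination of the indicators of the events $\{D\ge F\}$ with $F$ supported on $V$. Hence Corollary 2.4 gives
$$\mathbf E\,e^{\vartheta\sigma_V(D)}\le(3\tau^2)^{2n}\prod_{(i,j)\in V}\mathbf E\,e^{\vartheta Y_{ij}},$$
where $Y_{ij}$ is geometric with ratio $e^{-(h_{ij}-5)/\tau^2}$. On $V$, this ratio multiplied by $e^\vartheta$ is at most $e^{-h_{ij}/t^2}$. Bounding the derivative of $\ln\mathbf Ee^{aY_{ij}}$ for $0\le a\le\vartheta$, we get
$$\sum_{(i,j)\in V}\ln\mathbf E\,e^{\vartheta Y_{ij}}\le\vartheta\Lambda,\qquad\text{where}\quad\Lambda=\sum_{s\ge1}\ \sum_{(i,j)\in V}e^{-sh_{ij}/t^2}.$$

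For $s>t^2$ we use $h_{ij}\ge1$, which gives $e^{-sh_{ij}/t^2}\le e^{1-s/t^2}e^{-h_{ij}}$. By (3.2.1), these terms contribute $O(n\tau^2)$ to $\Lambda$.

For $s\le t^2$ we use Proposition 3.2. Its error terms add up to $O(n\tau^2)$ if $k=2$, and to $O(n\tau^{k-1}\ln\tau)$ if $k\ge3$. Thus, for large $\tau$,
$$\Lambda\le(2\pi t^2)^{k/2}\sqrt{|I||I'|}\sum_{s\le t^2}s^{-k/2}+o(\rho n)\le\rho\left(\sqrt{|I||I'|}+\gamma\eta n\right).$$
Since $\rho\ge\tau^2\ln\tau$, Markov's inequality gives
$$\Pr\{\sigma_V(D)\ge\Lambda+\eta\rho n\}\le(3\tau^2)^{2n}e^{-10\rho n/\tau^2}\le(9\tau^{-6})^n.$$
We sum over the $4^n$ pairs $(I,I')$, add (3.4.1), and take $\eta$ small. All estimates are uniform in $L$ and in the margins. ∎

## 4. The typical table for nearly constant margins

**(4.1) Windows.** Fix a number $\theta>0$ and a positive definite $k\times k$ matrix $A$. Let $J=\det A$. The matrix
$$h^A_{ij}=\tfrac12\bigl\langle A^{-1}(j-Ai),\,j-Ai\bigr\rangle$$
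is a reduced cost. A *window* is a sequence of the following data:

- numbers $\tau\to\infty$ and integers $\ell$ with $\ell/\tau\to\infty$;
- the set $B=\{1,\dots,\ell\}^k$ of $m=\ell^k$ rows;
- a set $B'\subset\mathbb Z^k$ of $(J+o(1))m$ columns, of diameter $O(\ell)$;
- a matrix $Z$ on $B\times B'$ of the form (2.4.2), with a positive reduced cost $h$.

We require that the row sums $r_i$ and column sums $c_j$ of $Z$ satisfy
$$\sum_i\bigl|r_i-\rho\theta\sqrt J\bigr|+\sum_j\bigl|c_j-\rho\theta/\sqrt J\bigr|=o(\rho m),\qquad\langle h^A,Z\rangle=o(\ell^2\rho m).\tag{4.1.1}$$
After a translation, $B$ and $B'$ lie in a cube of side $O(\ell)$. So Proposition 3.2 applies on $B\times B'$ with $n=O(m)$. In this section, constants may depend on all fixed parameters.

Put
$$E_s=\bigl(e^{-sh_{ij}/\tau^2}\bigr),\qquad\pi_s=\frac{|E_s|}{Ms^{-k/2}\sqrt J\,m},\qquad\text{so that}\quad Z=\sum_{s\ge1}E_s.$$
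We measure deviations of margins by
$$\psi(a)=\max_{|\chi|\le1}\bigl(\chi a-\chi^2/2\bigr),$$
which equals $a^2/2$ for $|a|\le1$ and $|a|-1/2$ otherwise. This function is even, convex and 1-Lipschitz, and $\psi(\lambda a)\le\lambda^2\psi(a)$ for $\lambda\ge1$.

The following lemma is a converse to Proposition 3.2. Its linear dependence on $\delta$ is essential when $k=2$.

**(4.2) Lemma.** *Fix $0<\epsilon\le1/2$ and $\mu\ge0$. In a window, let $t\le\tau$ tend to infinity. Let $\Pi\ge0$ be matrices on $B\times B'$ with row sums $1+a_i$ and column sums $(1+b_j)/J$, such that*
$$\langle h,\Pi\rangle\le(\mu+o(1))t^2m,\qquad\langle h^A,\Pi\rangle=o(\ell^2m).$$
*Let $\delta=m^{-1}\bigl(\sum_i\psi(a_i)+\sum_j\psi(b_j)\bigr)$. Then, with $\gamma=\gamma(k,A,\epsilon)$,*
$$\sum_{i,j}e^{-h_{ij}/t^2}\ \ge\ (2\pi t^2)^{k/2}\sqrt J\,m\left(e^{-\mu/(1-\epsilon)^3}-\gamma\delta-o(1)\right).$$

*Proof.* We may assume that $\delta$ is below a small constant, since otherwise the claim is trivial. We write $\Delta$ for non-negative quantities that are $O(\delta)+o(1)$. By (2.1.1), we may replace $\Pi$ by an optimal plan with the same margins.

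We first normalize the columns. Call a column $j$ *good* if $|b_j|\le\epsilon$. Put $\omega_{ij}=\Pi_{ij}/(1+b_j)$ in good columns and $\omega_{ij}=0$ elsewhere. Let $\omega_i=\sum_j\omega_{ij}$. Every good column of $\omega$ has sum $1/J$, and there are $O(\delta m)$ bad columns. Hence
$$\sum_i\omega_i\ge(1-\Delta)m.\tag{4.2.1}$$
If $|a_i|>1/2$, then $\psi(\omega_i-1)\le1+2(1+a_i)=O(\psi(a_i))$. If $|a_i|\le1/2$, then $\omega_i\le3$, and the identity
$$\omega_i-1=a_i-\sum_j\omega_{ij}b_j-\sum_{j\text{ bad}}\Pi_{ij}$$
gives
$$\psi(\omega_i-1)\le a_i^2+3\sum_j\omega_{ij}b_j^2+\sum_{j\text{ bad}}\Pi_{ij}.$$
Summing over $i$, we obtain
$$\sum_i\psi(\omega_i-1)=O(\delta m).\tag{4.2.2}$$

For $\omega_i>0$, let $y_i$ and $\bar h_i$ be the averages of $j$ and of $h_{ij}$ with weights $\omega_{ij}/\omega_i$. By convexity, $\sum_i\omega_i|y_i-Ai|^2=o(\ell^2m)$. Let $\eta\to0$ sufficiently slowly, and put
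$$G=\{i\in B:\ |\omega_i-1|\le\epsilon,\ |y_i-Ai|\le\eta\ell\}.$$
By (4.2.2), both $|B\setminus G|$ and $\sum_{i\notin G}|\omega_i-1|$ are at most $\Delta m$. On $G$ we have $\ln\omega_i\ge(\omega_i-1)-(\omega_i-1)^2$. Together with (4.2.1) and the assumption on $\langle h,\Pi\rangle$, this gives
$$\sum_{i\in G}\ln\omega_i\ge-\Delta m,\qquad\sum_{i\in G}\bar h_i\le\frac{\mu+o(1)}{(1-\epsilon)^2}\,t^2m.\tag{4.2.3}$$

Now we exchange the destinations of two rows. For $i,i'\in G$, put $\bar h(i',i)=\sum_j\omega_{ij}h_{i'j}/\omega_i$. The form of $h$ implies
$$\bar h(i',i)+\bar h(i,i')=\bar h_i+\bar h_{i'}+\langle i'-i,\,y_{i'}-y_i\rangle.$$
We use $J\sum_i\omega_{ij}\le1$, then Jensen's inequality, and then the arithmetic–geometric mean inequality for the pairs $(i,i')$ and $(i',i)$:
$$\begin{aligned}\sum_{i',j}e^{-h_{i'j}/t^2}&\ge J\sum_{i,i'\in G}\omega_i\,e^{-\bar h(i',i)/t^2}\\&\ge J\sum_{i,i'\in G}\sqrt{\omega_i\omega_{i'}}\,\exp\left\{-\frac{\bar h_i+\bar h_{i'}+\langle i'-i,y_{i'}-y_i\rangle}{2t^2}\right\}.\end{aligned}\tag{4.2.4}$$

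Let $K\to\infty$ so slowly that $Kt=o(\ell)$ and $\eta K^2\to0$. For $w\in\mathbb Z^k$ with $0<|w|\le Kt$, the set $G_w=G\cap(G-w)$ has at least $(1-\Delta)m\ge(1-\epsilon)m$ points.

The cube $B$ splits into $O(m|w|/\ell)$ progressions with step $w$. Since $\Pi$ is optimal, $\langle w,y_i\rangle$ is non-decreasing along the points of $G$ in each progression. Comparing the first and last such points, we get
$$\sum_{i\in G_w}\langle w,y_{i+w}-y_i\rangle\le m\langle Aw,w\rangle+O(\eta m|w|^2).$$
Apply Jensen's inequality to the average over $i\in G_w$, using this bound, (4.2.3), and $|\ln\omega_i|\le1$ on $G$. The terms with $i'-i=w$ contribute to the last expression in (4.2.4) at least
$$(1-\Delta)\,Jm\,\exp\left\{-\frac{\mu}{(1-\epsilon)^3}-(1+\Delta)\frac{\langle Aw,w\rangle}{2t^2}\right\},$$
uniformly in $w$. The sum over $w$ is a Riemann sum for a Gaussian integral. Since $\int e^{-\langle Ax,x\rangle/2}dx=(2\pi)^{k/2}J^{-1/2}$, the lemma follows. ∎

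**(4.3) Proposition.** *Let $k\ge3$ and define $\xi$ by (1.6.1). In a window, $\pi_s\to\xi^s$ for every fixed $s$.*

*Proof.* Let $P$ be an optimal plan with the margins of $Z$. For a positive reduced cost $h'$, define
$$\Phi(h')=\frac{\langle h',P\rangle}{\tau^2}-\sum_{i,j}\ln\bigl(1-e^{-h'_{ij}/\tau^2}\bigr)=\frac{\langle h',P\rangle}{\tau^2}+\sum_{s\ge1}\frac1s\sum_{i,j}e^{-sh'_{ij}/\tau^2},$$
where all sums are over the cells in which $h$ is finite. By convexity and (2.1.1), for finite $h'$,
$$\Phi(h')-\Phi(h)\ge\langle h'-h,P-Z\rangle/\tau^2=0.$$
By (2.1.2), there is a finite reduced cost $h^*$ with $\langle h^*,P\rangle=0$. Take $h'=h^*+a\tau^2$ with a fixed $a>0$. Proposition 3.2 and (4.1.1) give
$$\frac{\Phi(h)}{M\sqrt J\,m}\le\phi(a)+o(1),\qquad\text{where}\quad\phi(a)=\zeta(k/2)\,\theta a+\sum_{s\ge1}\frac{e^{-sa}}{s^{1+k/2}}.$$
The function $\phi$ is continuous and strictly convex on $[0,\infty)$. Its minimum is at $a=-\ln\xi$.

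It follows that $\langle h,P\rangle/(\tau^2|Z|)$ and each $\pi_s$ are bounded. Consider any subsequence along which they converge, to $\mu$ and $\bar\pi_s$ respectively. By Fatou's lemma,
$$\phi(\mu)+\sum_{s\ge1}\frac{\bar\pi_s-e^{-s\mu}}{s^{1+k/2}}\le\min\phi.\tag{4.3.1}$$

Apply Lemma 4.2 to $\Pi=P/(\rho\theta\sqrt J)$ and $t=\tau/\sqrt s$, with $s\mu$ in place of $\mu$. Here $\delta=o(1)$ and $\langle h^A,P\rangle\le\langle h^A,Z\rangle$. Letting $\epsilon\to0$, we get $\bar\pi_s\ge e^{-s\mu}$. Now (4.3.1) forces $\mu=-\ln\xi$ and $\bar\pi_s=\xi^s$. ∎

For $k=2$, the mass of $Z$ is spread over many scales $s$, and $\Phi$ detects only the first few. We proceed by induction on the scale.

**(4.4) Proposition.** *Let $k=2$ and fix $0<\nu<\min\{\theta,1\}$. In a window,*
$$\sum_{s\le\tau^{2\nu}}|E_s|\ \ge\ (\nu-o(1))\,\rho\sqrt J\,m.$$

*Proof.* All estimates below are uniform in $s\le\tau^{2\nu}$. Put $t=\tau/\sqrt s$, so that $t\ge\tau^{1-\nu}\to\infty$. Let
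$$\delta_s=(1-\pi_s)_+,\qquad\beta_s=\frac M{s\rho}=\frac1{2s\ln\tau}.$$
We have $\sum_{s\le\tau^{2\nu}}\beta_s=\nu+o(1)$, so it suffices to prove that $\delta_s=o(1)$.

Write the row and column sums of $E_s$ as $\beta_s\rho\sqrt J(1+a_{si})$ and $\beta_s\rho(1+b_{sj})/\sqrt J$. Let $|\chi_i|\le1$. Proposition 3.2, with row coefficients $(1+\chi_i)/2$ and column coefficients $1$, gives
$$\frac1m\sum_i(1+\chi_i)(1+a_{si})\le\Bigl(\frac1m\sum_i(1+\chi_i)^2\Bigr)^{1/2}+o(1)\le1+\frac1m\sum_i\Bigl(\chi_i+\frac{\chi_i^2}2\Bigr)+o(1).$$
The average of $1+a_{si}$ is $\pi_s$. Optimizing over $\chi$, and treating columns in the same way, we obtain
$$\sum_i\psi(a_{si})+\sum_j\psi(b_{sj})\le\gamma m(\delta_s+o(1)).\tag{4.4.1}$$

Now put
$$\theta_s=\theta-\sum_{u<s}\beta_u,\qquad\Pi=\frac1{\rho\theta_s\sqrt J}\Bigl(Z-\sum_{u<s}E_u\Bigr)=\frac1{\rho\theta_s\sqrt J}\sum_{u\ge s}E_u.$$
The numbers $\theta_s$ are bounded away from $0$. The row sums of $\Pi$ are $1+a_i$, where
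$$\theta_sa_i=\Bigl(\frac{r_i}{\rho\sqrt J}-\theta\Bigr)-\sum_{u<s}\beta_ua_{ui},$$
and similarly for the columns. By (4.1.1), (4.4.1) and the properties of $\psi$, the quantity $\delta$ of Lemma 4.2 is at most $\gamma\sum_{u<s}\beta_u\delta_u+o(1)$.

Also $\langle h^A,\Pi\rangle=o(\ell^2m)$ by (4.1.1). For $a>0$,
$$a\sum_{u\ge s}e^{-ua}\le(1+a)e^{-sa}\le2e^{-sa/2}.$$
Hence, by (3.2.1),
$$\langle h,\Pi\rangle\le\frac{\gamma\tau^2}\rho\sum_{i,j}e^{-h_{ij}/2t^2}\le\frac{\gamma t^2m}{\ln\tau}=o(t^2m).$$
Lemma 4.2 with $\mu=0$ and $\epsilon=1/2$ applies along every choice of the sequence $s$. Therefore, uniformly in $s$,
$$\delta_s\le\gamma\sum_{u<s}\beta_u\delta_u+o(1).$$
By induction, $\delta_s\le o(1)\prod_{u<s}(1+\gamma\beta_u)=o(1)$. ∎

## 5. Proof of Theorem 1.6

Let $Z$, $h$ and $X$ be as in (2.4.2), and again write $E_s=(e^{-sh_{ij}/\tau^2})$. Since $N=O(\rho n)$, Corollary 2.5 gives
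$$\Pr\{D\in\mathcal A\}\le e^{\gamma n\ln\tau}\Pr\{X\in\mathcal A\}.\tag{5.0.1}$$

**(5.1) Lemma.** *Both $Z$ and $D$ converge to $p$.*

*Proof.* Since $a/(e^a-1)\le e^{-a/2}$, formulas (2.1.2) and (3.2.1) give
$$\operatorname{gap}Z\le\langle h,Z\rangle\le\gamma\tau^2Mn.$$
Similarly,
$$\mathbf E\,e^{\langle h,X\rangle/2\tau^2}=\prod_{i,j}\bigl(1+e^{-h_{ij}/2\tau^2}\bigr)\le e^{\gamma Mn}.$$
By Markov's inequality and (5.0.1), $\operatorname{gap}D\le\gamma\tau^2Mn$ with probability tending to $1$.

Both gaps are thus $o(L^2\rho n)$. On a compact set, the optimal cost is continuous under weak convergence of the marginals. So every weak limit of the rescaled matrices is an optimal measure with marginals $p$ and $q$, and such a measure is unique. ∎

This proves Part (1). It also shows that any sequence of matrices $0\le F\le Z$ has a subsequence converging to a function $0\le\varphi\le p$.

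We use the following facts; see [Mc97, Theorem 4.4] and [Vi03, Chapter 4]. For almost every $x_0$ with $p(x_0)>0$:

- the points $x_0$ and $y_0=T(x_0)$ are interior to the unit cube and are Lebesgue points of $p$ and $q$ respectively;
- there is a positive definite $A$ with $T(x)=y_0+A(x-x_0)+o(|x-x_0|)$ wherever $T$ is defined;
- $p(x_0)=q(y_0)\det A$.

Writing $J(x_0)=\det A$, we have $p(x_0)=\theta\sqrt J$ and $q(y_0)=\theta/\sqrt J$. For small $\eta>0$, put
$$U=x_0+\eta[0,1]^k,\qquad V=y_0+\eta A[0,1]^k.$$
The volume of $U\setminus T^{-1}(V)$ is $o(\eta^k)$ as $\eta\to0$.

Suppose that non-negative matrices $F$ converge to $\varphi\le p$ and that $x_0$ is a Lebesgue point of $\varphi$. The limit measure has absolutely continuous marginals, so it gives no mass to the boundary of $U\times V$. Therefore
$$\lim\frac{\sigma_{LU\times LV}(F)}{\rho n}=\int_{U\cap T^{-1}(V)}\varphi\,dx=(\varphi(x_0)+o(1))\,\eta^k\quad\text{as }\eta\to0.\tag{5.1.1}$$

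**(5.2) Lemma.** *If $k\ge3$, then $E_s$ converges to $\sqrt J\,\xi^s/(\zeta(k/2)s^{k/2})$ for each fixed $s$. If $k=2$ and $0<\nu<1$, then every subsequential limit of $\sum_{s\le\tau^{2\nu}}E_s$ is at least $\sqrt J\min\{\theta,\nu\}$.*

*Proof.* Let $F\le Z$ be the matrix in question, and pass to a subsequence along which it converges to $\varphi$. Choose $x_0$ as above. Consider the submatrix of $Z$ with rows in $LU$ and columns in $LV$. It still has the form (2.4.2). In the next paragraph we first pass to the limit along the sequence and then let $\eta\to0$.

By the $L^1$ convergence of the margins and the Lebesgue point property,
$$\sum_{i\in LU}|r_i-\rho p(x_0)|+\sum_{j\in LV}|c_j-\rho q(y_0)|=o(\eta^k\rho n).$$
The line sums of the submatrix are at most $r_i$ and $c_j$. By (5.1.1) applied to $Z$, its total is $(p(x_0)+o(1))\eta^k\rho n$. So the same estimate holds for its own line sums. By Lemma 5.1 and the differentiability of $T$,
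$$\sum_{i\in LU,\ j\in LV}\bigl|j-Ly_0-A(i-Lx_0)\bigr|^2z_{ij}=o(\eta^{k+2}L^2\rho n).$$

Now let $\eta$ tend to $0$ sufficiently slowly along the sequence, and put $\ell=\lfloor\eta L\rfloor$. Translate the rows and columns by lattice vectors, and remove a boundary layer of rows so that they form a cube of side $\ell$. We obtain a window in the sense of Section 4.1. By (5.1.1), the total of $F$ in this window is $(\varphi(x_0)+o(1))\rho m$.

Proposition 4.3 now gives the first claim. Proposition 4.4, applied with any exponent smaller than $\min\{\theta(x_0),\nu\}$, gives the second. ∎

**(5.3) Proof of Parts (2)–(4).** We use truncation levels $s_0$. For $k\ge3$ these are the fixed positive integers. For $k=2$ they are the sequences $\lfloor\tau^{2\nu}\rfloor$ with rational $0<\nu<1$. In both cases $\rho/(s_0\ln\tau)\to\infty$.

The entries of $\min\{X,s_0\}$ are independent and bounded by $s_0$. Their expectations form the matrix $\sum_{s\le s_0}E_s$, and their variances add up to at most $s_0N$. Fix a continuous $\chi$ and $\epsilon>0$. By Bernstein's inequality,
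$$\sum_{i,j}\chi(i/L,j/L)\min\{X_{ij},s_0\}$$
differs from its mean by more than $\epsilon\rho n$ with probability at most $2e^{-\gamma\rho n/s_0}$. By (5.0.1),
$$\min\{D,s_0\}-\sum_{s\le s_0}E_s\quad\text{converges to }0.\tag{5.3.1}$$
The indicator of $d\ge s$ is $\min\{d,s\}-\min\{d,s-1\}$, and $\sqrt J=p/\theta$. So Lemma 5.2 proves Part (4).

By a diagonal argument, there are events of probability tending to $1$ with the following property. Along any sequence of tables from these events, Part (1) holds, (5.3.1) holds at every truncation level, and the conclusion of Theorem 1.4 holds with $\epsilon=o(1)$. Fix such a sequence and put
$$\varphi_0=\sqrt J\min\{\theta,1\}=\min\{p,\sqrt J\}.$$

Let $S$ be the set provided by Theorem 1.4, and let $\varphi$ be a subsequential limit of the restriction of $D$ to the complement of $S$. Then $\varphi\le p$. By Theorem 1.4, the left side of (5.1.1) is at most
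$$\sqrt{\operatorname{vol}U\cdot\operatorname{vol}V}=\eta^k\sqrt{J(x_0)}.$$
Hence $\varphi\le\varphi_0$ almost everywhere. Since the condensate has the largest total,
$$|D-D^*|\le\Bigl(\int\varphi_0+o(1)\Bigr)\rho n.\tag{5.3.2}$$

Let $S^*$ be the support of $D^*$. Entry by entry,
$$D-D^*\ge\min\{D,s_0\}-s_0\mathbf 1_{S^*},$$
and $s_0|S^*|=o(\rho n)$ by (1.2.1). Apply (5.3.1) and Lemma 5.2, and then let $s_0\to\infty$ if $k\ge3$, or $\nu\to1$ if $k=2$. We find that every subsequential limit of $D-D^*$ is at least $\varphi_0$. By (5.3.2), it equals $\varphi_0$. Thus $D^*$ converges to
$$p-\varphi_0=p(1-1/\theta)_+,$$
which is Part (2).

Finally, the entries in $S^*$ that do not exceed $\tau^2$ add up to at most $2^kn\tau^2=o(\rho n)$. For each truncation level, eventually $\tau^2\ge2s_0$. The entries outside $S^*$ that exceed $\tau^2$ therefore add up to at most
$$2\sum_{(i,j)\notin S^*}(d_{ij}-s_0)_+\le2\bigl(|D-D^*|-|\min\{D,s_0\}|+s_0|S^*|\bigr).$$
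By (5.3.1), (5.3.2) and Lemma 5.2, the upper limit of the right side, divided by $\rho n$, can be made arbitrarily small by the choice of $s_0$. Since $N/(\rho n)\to\int p>0$, Part (3) follows. ∎
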